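# How Well Can Counterfactual Probability Measure Overfitting? Exact Limits over All Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the average $\varepsilon$-*valid counterfactual probability* ($\varepsilon$-VCP) of Veglianti et al. (2025) can track the test error of all classifiers that fit $m$ training points in $\mathbb R^n$. Our lower bounds hold for *every* atomless data distribution and every radius, and we construct distributions that attain them as $n\to\infty$. Suppose the Bayes error is at most $\eta$. As an estimate of the test error, $\varepsilon$-VCP has best-case error $(\frac12-\eta)/\lfloor m^{2/n}\rfloor$ away from the jumps of this function. As a way to rank models, it has a sharp threshold at $m=2^{n/2}$, where its best-case error falls from $(2\sqrt2-2)(1-2\eta)$ to zero. Other perturbation distributions can add at most $2$ to the denominator $\lfloor m^{2/n}\rfloor$. We also prove a lower bound of order $m^{-2/(n+4)}$, with an absolute constant, for all $m$ and $n$. It applies equally to the $L^1$ error of every density estimator with a nonnegative kernel, on every density.

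## 1 Introduction

A model that classifies its whole training set correctly may generalize well or very badly. For such an *interpolating* model, the amount of overfitting is exactly its test error. A statistic that reveals this error from the training set alone would therefore be valuable.

Veglianti et al. (2025) propose the average $\varepsilon$-VCP, which is the chance that a random perturbation of a training point changes the prediction. They compute it for linear models, approximate it for non-linear ones, and suggest it as a quantitative proxy for overfitting. They leave the radius to be tuned, and name better perturbation distributions as future work.

We ask how good this proxy can be made. A counterexample would say little, since it could be blamed on the data or on the radius. We therefore let the data distribution and the perturbation be as favorable as possible, and compute the error that remains. Our contributions are the following.

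- $(i)$ We find the exact high-dimensional best-case error of $\varepsilon$-VCP as an estimate of the test error (Theorem 4.5). Below the threshold $m=2^{n/2}$, its guarantee is asymptotically no better than that of the constant guess $1/2$, on any distribution.
- $(ii)$ We show that the uniform distribution on a ball is nearly optimal among all perturbation distributions (Theorem 4.7).
- $(iii)$ We prove a finite-sample lower bound of order $m^{-2/(n+4)}$, which $\varepsilon$-VCP attains on smooth data in fixed dimension (Theorem 4.8).
- $(iv)$ We find the exact best-case error of $\varepsilon$-VCP as a ranking (Theorem 4.9). Below the threshold, every noiseless distribution admits two interpolating networks such that the one with the *smaller* $\varepsilon$-VCP has test error *larger* by at least $2\sqrt2-2-o(1)\approx0.83$ in expectation.

Sections 2 and 3 cover earlier work and definitions. Section 4 contains the results, and Section 5 evaluates one of them at practical sizes. Section 6 discusses limitations and Section 7 concludes. The longer proofs are in Appendix A.

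## 2 Related Work

***Counterfactuals, Margins, and Overfitting.*** Giorgi et al. (2025) and Veglianti et al. (2025) observe that $\varepsilon$-VCP grows during training. Wu and Yu (2019) show that average margins can shrink even when the test error does not grow. Bubeck and Sellke (2021) and von Berg et al. (2026) prove that fitting noise stably requires large model classes. Gastpar et al. (2023) show that, with overparameterization, every generalization measure fails on many distributions. We treat one family of measures, and in return obtain bounds on every distribution, with sharp constants.

***Smoothed Error Estimates and Kernel Density Estimation.*** For an interpolating model, $\varepsilon$-VCP is, up to normalization, the vicinal risk of Chapelle et al. (2000) and the bolstered error estimate of Braga-Neto and Dougherty (2004). The link with kernel density estimates comes from these works.

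The closest lower bounds concern the $L^1$ error of such estimates. Devroye and Penrod (1984) prove an asymptotic bound of order $m^{-2/5}$ for each density on the line and each bounded, even, compactly supported nonnegative kernel. Devroye (1988) allows the kernel to vary with $m$, and Holmström and Klemelä (1992) give multivariate asymptotic bounds. Devroye (1989) gives a bound for every sample size, of the smaller order $m^{-1/2}$. To our knowledge, Theorem 4.8 is the first bound of the correct order that is uniform in the density, the nonnegative kernel, the sample size, and the dimension.

***Tools.*** Lemma 4.1 is a form of the Rényi entropy power inequality, derived from Young's inequality as in Bobkov and Chistyakov (2015). Its use in Appendix A.3 resembles the restricted Minkowski sums of Szarek and Voiculescu (1996). Lemma 4.2 and the covering step of Appendix A.1 adapt ideas from soft covering (Wyner, 1975; Han and Verdú, 1993). The labels in our construction use the detection threshold for one nonzero Gaussian mean (see Ingster and Suslina, 2003).

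## 3 Background and Preliminaries

Let $(x_i,y_i)_{i=1}^m$ be independent copies of $(X,Y)\in\mathbb R^n\times\{-1,1\}$. Throughout, the law $\mu$ of $X$ has no atoms. It need not have a density, so data on a manifold are included.

For a signed measure $\xi$, we write $|\xi|$ for its variation measure and $\|\xi\|=|\xi|(\mathbb R^n)$. We identify densities with measures, write $*$ for convolution, and write $|A|$ for the volume of a set. Define
$$\nu(A)=\mathbb E[Y\mathbb 1_A(X)],\qquad a=\|\nu\|.$$
Then $|\nu|\le\mu$. A classifier is a Borel map $f:\mathbb R^n\to\{-1,1\}$. Its test error is $\operatorname{err}(f)=\frac12-\frac12\int f\,d\nu$, so the Bayes error is $(1-a)/2$.

**Definition 3.1 (Valid Counterfactual Probability).** Let $\varphi$ be a probability density on $\mathbb R^n$, and let $\gamma_i$ be the distance from $x_i$ to $\{f\ne f(x_i)\}$. Set
$$p_i=\mathbb P_{r\sim\varphi}\big[f(x_i+r)\ne f(x_i)\ \big|\ \|r\|\ge\gamma_i\big],\qquad \bar p(f)=\frac1m\sum_{i=1}^m p_i,$$
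with $p_i=0$ if the conditioning event is null. We call $\varphi$ *uniform* if it is uniform on a ball $\mathcal B(0,\varepsilon)$.

For uniform $\varphi$, this is the $\varepsilon$-VCP of Veglianti et al. on the counterfactual shell. Their experiments use the unconditioned probability, which we denote by $q_i$, with average $\bar q(f)$. Our theorems hold for both versions. The density $\varphi$ may depend on $m$, $n$, and the data distribution, but is fixed before the sample is drawn.

**Definition 3.2 (Estimation and Ranking Errors).** With $f,f'$ ranging over interpolating classifiers, set
$$\Delta=\sup_f|\bar p(f)-\operatorname{err}(f)|,\qquad W=\sup\{\operatorname{err}(f)-\operatorname{err}(f'):\ \bar p(f)\le\bar p(f')\}.$$

Thus $W$ is the most one can lose by preferring the model with the smaller $\varepsilon$-VCP. No increasing recalibration of $\bar p$ can reduce it. Expectations of these suprema may be read as inner or outer expectations, since we bound them by measurable quantities.

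**Definition 3.3 (Best-Case Errors).** For $\eta\in[0,\frac12)$, let $\Delta^*(n,m,\eta)$ and $W^*(n,m,\eta)$ be the infima of $\mathbb E\Delta$ and $\mathbb EW$ over all distributions with Bayes error at most $\eta$ and all uniform $\varphi$.

Let $d_i$ be the distance from $x_i$ to the nearest training point with the opposite label, or $\infty$ if there is none. Put
$$\hat\nu(z)=\frac1m\sum_{i=1}^m y_i\varphi(z-x_i),\qquad \chi=\frac1m\sum_{i=1}^m\mathbb P_{r\sim\varphi}[\|r\|<d_i].$$

**Lemma 3.1 (Reduction to Signed Measures).** *Almost surely,*
$$\tfrac12\|\nu-\hat\nu\|\le\Delta\le\tfrac12\|\nu-\hat\nu\|+\chi,$$
$$\inf_{\lambda\ge0}\|\nu-\lambda\hat\nu\|\le W\le\inf_{\lambda\ge0}\big(\|\nu-\lambda\hat\nu\|+\lambda\chi\big).$$
*The lower bounds remain true for ReLU networks with one hidden layer, and with the strict requirement $\bar p(f)<\bar p(f')$.*

*Proof.* We have $0\le p_i-q_i\le\mathbb P[\|r\|<\gamma_i]$. If $f$ interpolates, then $\gamma_i\le d_i$ and $\bar q(f)=\frac12-\frac12\int f\,d\hat\nu$. This gives the upper bound on $\Delta$. If $\bar p(f)\le\bar p(f')$, then $h=(f'-f)/2$ satisfies $\int h\,d\hat\nu\le\chi$, so
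$$\operatorname{err}(f)-\operatorname{err}(f')=\int h\,d\nu\le\|\nu-\lambda\hat\nu\|+\lambda\chi.$$

For the lower bounds, note that the $x_i$ are almost surely distinct. Fix a classifier $h$ and $\kappa>0$, and choose new distinct points $x_i'$ within distance $\kappa$ of $x_i$. The measure $\mu+|\hat\nu|$ is atomless. Hence there are compact sets $K_\pm\subset\{h=\pm1\}$ that avoid these $2m$ points and carry all but $\kappa$ of its mass. Add $x_i$ to $K_{y_i}$ and $x_i'$ to $K_{-y_i}$.

By universal approximation, some one-hidden-layer ReLU network is positive on $K_+$ and negative on $K_-$. Its sign interpolates and has all $\gamma_i\le\kappa$. As $\kappa\to0$, its test error tends to $\frac12-\frac12\int h\,d\nu$ and its $\bar p$ tends to $\frac12-\frac12\int h\,d\hat\nu$. Taking $h$ to be the sign of $\nu-\hat\nu$ bounds $\Delta$.

Next, $\hat\nu\ne0$. Indeed, near the origin its Fourier transform is a nonvanishing function times a nontrivial exponential sum. By Lyapunov's theorem, the pairs $(\int h\,d\nu,\int h\,d\hat\nu)$ form a convex set as $h$ ranges over classifiers. Some pair has a negative second entry, so Lagrange duality gives
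$$\sup\Big\{\int h\,d\nu:\int h\,d\hat\nu<0\Big\}=\inf_{\lambda\ge0}\|\nu-\lambda\hat\nu\|.$$
Approximating $-h$ by $f$ and $h$ by $f'$ as above bounds $W$. $\square$

From now on, $D=\mathbb E\|\nu-\hat\nu\|$, and $g=\mu*\varphi$ is the density of a perturbed point. In particular, $\mathbb E\Delta\ge D/2$. For uniform $\varphi$, we write $V=|\mathcal B(0,\varepsilon)|$.

## 4 The Limits of Counterfactual Probability as a Proxy

### 4.1 Intuition

A reliable proxy needs two properties. Perturbing the data must barely change them, and the perturbation balls around the $m$ training points must cover them. The first property says that the data look the same after several successive perturbations. The second says that they occupy a volume of about $mV$ at most.

These properties conflict. In high dimension, $J$ successive perturbations spread a point over a volume of about $J^{n/2}V$. The data can therefore survive only about $m^{2/n}$ perturbations, and each one must change them by about $m^{-2/n}$. The best distributions turn out to be nested layers, each obtained by perturbing the previous one.

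### 4.2 Spreading and Isolated Perturbations

**Lemma 4.1 (Spreading).** *Let $\psi_1,\dots,\psi_J$ be probability densities on $\mathbb R^n$ bounded by $M$. For every Borel set $A$ and every $s\in(0,1]$,*
$$(\psi_1*\cdots*\psi_J)(A)\le\big[M|A|\,(e^s/J)^{n/2}\big]^s.$$

*Proof.* By continuity, assume $s<1$. With primes denoting conjugate exponents, set $1/q'=s$ and $1/p'=s/J$. The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) states that
$$\|\psi_1*\cdots*\psi_J\|_q\le(C_p^J/C_q)^n\prod_j\|\psi_j\|_p,\qquad C_p^2=p^{1/p}/(p')^{1/p'}.$$
Here $\|\psi_j\|_p\le M^{s/J}$, and
$$(C_p^J/C_q)^2=J^{-s}(1-s)^{1-s}(1-s/J)^{-(J-s)}\le J^{-s}e^{-s(1-s)}e^{s}=(e^s/J)^s.$$
Hölder's inequality supplies the factor $|A|^s$. $\square$

Fix $\tau\in(0,1]$. Call a move from $x$ to $z$ *isolated* if $\varphi(z-x)\ge mg(z)/\tau$. Let $u$ be the probability that the move from $X$ to $X+r$ is isolated, where $r\sim\varphi$ is independent of $X$. The next lemma shows that isolated moves count almost entirely as error, whatever the labels.

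**Lemma 4.2 (Cost of Isolated Moves).** *There is a nonnegative measure $\omega$ such that*
$$|\nu|\le|\nu|*\varphi+\omega\qquad\text{and}\qquad u+\|\omega\|\le D+4\tau.$$

*Proof.* Define
$$\nu_\tau(z)=\int\varphi(z-x)\,\mathbb 1\{x\to z\text{ is not isolated}\}\,\nu(dx),\qquad\omega=|\nu-\nu_\tau|.$$
The first claim follows from $|\nu_\tau|\le|\nu|*\varphi$.

Fix $z$ with $0<g(z)<\infty$, and let $b$ be the density at $z$ of the absolutely continuous part of $\nu$. Put
$$Z_i=y_i\varphi(z-x_i)/m,\qquad I=\{i:|Z_i|\ge g(z)/\tau\},\qquad Q=\sum_{i\notin I}Z_i.$$
Then
$$\Big|b-\sum_iZ_i\Big|\ge|b-Q|+\sum_{i\in I}\Big(|Z_i|-2|b|-2\sum_{j\ne i}|Z_j|\Big).$$
This is an equality if $I$ is empty, and follows from the triangle inequality if $I$ has one element. Otherwise the right side is nonpositive.

We have $\mathbb EQ=\nu_\tau(z)$, and Markov's inequality gives $\mathbb P[i\in I]\le\tau/m$. By independence and Jensen's inequality,
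$$\mathbb E|b-\hat\nu(z)|\ge|b-\nu_\tau(z)|+\mathbb E\sum_{i\in I}|Z_i|-2\tau\big(|b|+g(z)\big).$$
This also holds trivially where $g(z)=0$. The middle term integrates to $u$. Integrating over $z$ and adding the norm of the singular part of $\nu$ gives the second claim. $\square$

### 4.3 Linking the Estimation Error to the Sample Size

#### 4.3.1 Case 1: Uniform Perturbations

For an integer $J\ge1$ and $s,\tau\in(0,1]$, put
$$\theta=\Big[\frac{2m}{\tau}\Big(\frac{e^s}{J+1}\Big)^{n/2}\Big]^s.\tag{1}$$

**Theorem 4.3 (Finite-Sample Bound for Uniform $\varphi$).** *For every data distribution, every radius, and all $m,n,J,s,\tau$ as above,*
$$\mathbb E\Delta\ge\frac{a(1-\theta)}{2J}-2\tau.$$

*Proof.* Let $A=\{g>\tau/(mV)\}$, so $|A|\le mV/\tau$. A move within the ball is isolated exactly when it ends outside $A$. Hence $u=(\mu*\varphi)(A^c)$.

Iterating Lemma 4.2 gives $|\nu|\le|\nu|*\varphi^{*J}+\sum_{j=0}^{J-1}\omega*\varphi^{*j}$. Convolve once more with $\varphi$, and apply Lemma 4.1 to the translates of $A$:
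$$a-u\le(|\nu|*\varphi)(A)\le(|\nu|*\varphi^{*(J+1)})(A)+J\|\omega\|\le a\theta+J\|\omega\|.$$
Therefore $a(1-\theta)\le J(u+\|\omega\|)\le J(D+4\tau)$. $\square$

To match this bound, we need $J$ layers whose labels can be read on every layer but are erased by one more perturbation.

**Lemma 4.4 (Layered Distributions).** *Fix an integer $J\ge2$, positive weights $w_0,\dots,w_{J-1}$ summing to $1$, $\eta\in[0,\frac12)$, and $\delta>0$. Let $\varphi$ be uniform on the unit ball, and suppose $\liminf_{n\to\infty}m^{2/n}>J$. For all large $n$, there are a distribution with Bayes error $\eta$ and a signed measure $\xi$ with $\|\xi\|\le1-2\eta$ for which each of the following is at most $\delta$:*
$$\Big\|\nu-\sum_{j=0}^{J-1}w_j\,\xi*\varphi^{*j}\Big\|,\qquad\|\xi*\varphi^{*J}\|,\qquad\mathbb E\|\hat\nu-\nu*\varphi\|,\qquad\mathbb E\chi.$$

The construction and its proof are in Appendix A.1.

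**Theorem 4.5 (Exact Best-Case Estimation Error).** *Let $m,n\to\infty$ with $m^{2/n}\to k\in[1,\infty)\setminus\{2,3,\dots\}$. Then*
$$\Delta^*(n,m,\eta)\longrightarrow\frac{\frac12-\eta}{\lfloor k\rfloor}.$$

*Proof.* Put $J=\lfloor k\rfloor$ and fix $s$ with $ke^s<J+1$. For each fixed $\tau$, we have $\theta\to0$. Since $a\ge1-2\eta$, Theorem 4.3 gives the lower bound on letting $\tau\to0$.

For $J\ge2$, apply Lemma 4.4 with $w_j=1/J$. The sum $\nu_0=\sum_jw_j\,\xi*\varphi^{*j}$ telescopes:
$$\nu_0-\nu_0*\varphi=(\xi-\xi*\varphi^{*J})/J.$$
Lemma 3.1 then gives $\mathbb E\Delta\le(1-2\eta)/(2J)+3\delta$, and $\delta$ is arbitrary.

For $J=1$, take $\varepsilon=1$ and $X$ uniform on $\mathcal B(0,n^{-2})$. Let $Y$ be the sign of the first coordinate, flipped with probability $\eta$. For $\|x\|\le n^{-2}$,
$$\|\varphi(\cdot-x)-\varphi\|\le2\big(1-(1-n^{-2})^n\big)\le2/n.\tag{2}$$
The labels are balanced, so $\mathbb E\|\hat\nu\|\le m^{-1/2}+2/n$ and $\mathbb E\chi\to0$. Hence $\mathbb E\Delta\le\frac12-\eta+o(1)$. $\square$

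***Remark:*** Every test error lies within $a/2$ of $1/2$. For $k<2$, Theorem 4.3 gives $\mathbb E\Delta\ge a/2-o(1)$ on every distribution. In this range, $\varepsilon$-VCP has no better guarantee than a guess that ignores both the model and the data.

#### 4.3.2 Case 2: Generic Perturbations

A generic density may be unbounded and may mix many scales. Given $\zeta\in(0,1)$, split it at a quantile of its own values:
$$\varphi=\varphi_0+\varphi_1,\qquad\varphi_1=\varphi\mathbb 1_E,\qquad\int\varphi_1=\zeta,$$
where $\{\varphi>M\}\subset E\subset\{\varphi\ge M\}$ for some $M\in(0,\infty)$. Such a set exists because Lebesgue measure is atomless.

**Lemma 4.6 (Spreading for Generic $\varphi$).** *Suppose $|\nu|\le|\nu|*\varphi+\omega$ with $\omega\ge0$. For every Borel set $A$, integer $L\ge1$, and $s\in(0,1]$,*
$$a\le a\Big[\frac{M|A|}{1-\zeta}\Big(\frac{e^s}{L}\Big)^{n/2}\Big]^s+\frac{(\mu*\varphi_1)(A^c)}{\zeta}+\frac{L\|\omega\|}{1-\zeta}.$$

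*Proof.* The measure $\Gamma=\sum_{j\ge0}\varphi_1^{*j}$ has mass $1/(1-\zeta)$. So $\psi=\varphi_0*\Gamma$ is a probability density bounded by $M/(1-\zeta)$. Convolving $|\nu|-|\nu|*\varphi_1\le|\nu|*\varphi_0+\omega$ with $\Gamma$ gives
$$|\nu|\le|\nu|*\psi+\omega*\Gamma.$$
Iterate this $L$ times, convolve with $\varphi_1/\zeta$, and evaluate on $A$. The left side is at least $a-(\mu*\varphi_1)(A^c)/\zeta$. The right side is at most $a\sup_x\psi^{*L}(A-x)+L\|\omega\|/(1-\zeta)$. Now apply Lemma 4.1. $\square$

**Theorem 4.7 (Finite-Sample Bound for Generic $\varphi$).** *For every data distribution and every density $\varphi$, with $\theta$ as in (1),*
$$\mathbb E\Delta\ge\frac{a(1-\theta)}{2(J+2)}-2\tau.$$
*In particular, if $n\to\infty$, $m^{2/n}\to k$, and the Bayes error is at most $\eta$, then $\liminf\mathbb E\Delta\ge(\frac12-\eta)/(\lfloor k\rfloor+2)$.*

*Proof.* Take $\zeta=1/(J+2)$, $L=J+1$, and $A=\{g>\tau M/m\}$, so $M|A|\le m/\tau$. A move with $r\in E$ that ends outside $A$ is isolated, so $(\mu*\varphi_1)(A^c)\le u$. Lemmas 4.2 and 4.6 give
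$$a(1-\theta)\le(J+2)(u+\|\omega\|)\le(J+2)(D+4\tau).$$
The limit follows as in Theorem 4.5. $\square$

These bounds are sharpest in high dimension. The next one has the correct order in $m$ in every dimension.

**Theorem 4.8 (Universal Rate).** *There is an absolute constant $c>0$ such that, for all $m,n\ge1$, every data distribution, and every density $\varphi$,*
$$\mathbb E\Delta\ge\tfrac12\,\mathbb E\|\nu-\hat\nu\|\ge c\,a\,m^{-2/(n+4)}.$$
*Conversely, fix a compactly supported distribution for which $\nu$ has a $C^2$ density on $\mathbb R^n$ and both labels have conditional probability bounded away from zero. Then uniform $\varphi$ with $\varepsilon=m^{-1/(n+4)}$ gives $\mathbb E\Delta=O(m^{-2/(n+4)})$.*

The proof is in Appendix A.2. It gives $c=10^{-7}$, which we have not optimized.

***Remark #1:*** The upper bound supports the proposal of Veglianti et al. in fixed dimension. With enough such data, $\varepsilon$-VCP estimates the test error of all interpolating models at once, with no restriction on their capacity.

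***Remark #2:*** When $Y\equiv1$, the function $\hat\nu$ is the kernel estimate of $\mu$. So its expected $L^1$ error is at least $2c\,m^{-2/(n+4)}$ for every density, nonnegative kernel, deterministic bandwidth matrix, sample size, and dimension.

### 4.4 $\varepsilon$-Valid Counterfactual Probability as a Ranking of Models

One may ask only that a larger $\varepsilon$-VCP indicate more overfitting. The best case for this weaker property changes abruptly at a single threshold.

**Theorem 4.9 (Exact Best-Case Ranking Error).** *Let $m,n\to\infty$. Then*
$$W^*(n,m,\eta)\longrightarrow\begin{cases}(2\sqrt2-2)(1-2\eta)&\text{if }\limsup m^{2/n}<2,\\[2pt]0&\text{if }\liminf m^{2/n}>2.\end{cases}$$

*Proof.* For the second case, fix $\lambda>0$ and apply Lemma 4.4 with $J=2$ and $(w_0,w_1)=(1,\lambda)/(1+\lambda)$. For $\nu_0=w_0\xi+w_1\xi*\varphi$,
$$\nu_0-\lambda\,\nu_0*\varphi=w_0\xi-\lambda w_1\,\xi*\varphi^{*2}.$$
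Lemma 3.1 gives $\mathbb EW\le1/(1+\lambda)+(1+4\lambda)\delta$. Let $\delta\to0$ and then $\lambda\to\infty$.

For the first case, Appendix A.3 proves the lower bound and Appendix A.4 constructs distributions that attain it. $\square$

***Remark:*** Above the threshold, $\varepsilon$-VCP can rank almost perfectly on suitable data, although its estimation error stays positive for every finite $k$. Below it, no data distribution makes the ranking reliable, unless the labels are nearly pure noise and all classifiers are equally bad.

## 5 Numerical Assessment

We ran no experiments, but Theorem 4.3 can be evaluated directly. Take $J=1$, $s=\frac14$, and $\tau=10^{-3}$. For $n\ge200$ and $m\le10^6$, equation (1) gives $\theta<0.004$, and hence
$$\mathbb E\Delta\ge a/2-0.004.$$
With $200$ features and a million examples, no distribution and no radius let $\varepsilon$-VCP improve on the guarantee of the constant guess by more than $0.004$.

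By comparison, the MLP experiments of Veglianti et al. use $n=9$ and $n=14$, where $2^{n/2}$ is about $23$ and $128$. Their observations concern sample sizes above the threshold and do not conflict with our results.

## 6 Limitations and Future Work

First, $\Delta$ and $W$ range over all interpolating classifiers, and the networks in Lemma 3.1 have unrestricted width. The proxy may do better for a small model class or a particular training algorithm.

Second, all points share one perturbation density, up to conditioning on the shell. Perturbations that vary freely with the location are not covered. Selecting among $T$ fixed densities after seeing the sample lowers our bounds on $\mathbb E\Delta$ by at most $\sqrt{\ln T/(2m)}$, by McDiarmid's inequality applied to $\frac12\|\nu-\hat\nu\|$.

Finally, we do not determine the limits at the critical values of $m^{2/n}$. For generic $\varphi$, the exact estimation constant and the best-case ranking error remain open.

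## 7 Conclusion

We computed the best guarantees that $\varepsilon$-VCP can offer as a model-agnostic measure of overfitting. In fixed dimension it can estimate the test error at rate $m^{-2/(n+4)}$, and no faster on any distribution with informative labels. In high dimension, both estimation and ranking require about $2^{n/2}$ samples, however favorable the data.

## A Technical Appendices

### A.1 Full Proof of Lemma 4.4

Fix a large integer $N$, independent of $n$, and put $t=\sqrt{(2J-1)\ln N}$. Draw independently a uniform sign $\sigma$, a uniform index $I\in\{1,\dots,N\}$, a layer $G$ with law $(w_j)$, and $r_0,r_1,\ldots\sim\varphi$. With $\mathbf e_I$ a coordinate vector, set
$$X_0=\frac{\sigma t}{\sqrt n}\,\mathbf e_I+\frac{r_0}{n},\qquad X=X_0+r_1+\dots+r_G.$$
Write $x=(x',x'')\in\mathbb R^N\times\mathbb R^d$, where $d=n-N$. Let $f^*(x)$ be the sign of the coordinate of $x'$ with the largest absolute value. Let $Y$ be $f^*(X)$, flipped independently with probability $\eta$.

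The Bayes error is $\eta$, and $a=1-2\eta$. Define $\xi(A)=a\,\mathbb E[\sigma\mathbb 1_A(X_0)]$, so $\|\xi\|\le a$.

The density of $\sqrt n\,r_j'$ is proportional to $(1-\|z\|^2/n)_+^{d/2}$. By Scheffé's lemma, it converges in total variation to that of $Z\sim\mathcal N(0,I_N)$.

***Step 1: The sign can be read on every layer.*** The measure $\sum_jw_j\,\xi*\varphi^{*j}$ is $A\mapsto a\,\mathbb E[\sigma\mathbb 1_A(X)]$. Its distance from $\nu$ is at most $2\,\mathbb P[f^*(X)\ne\sigma]$.

As $n\to\infty$, the pair $(\sigma,\sqrt nX')$ converges in law to $(\sigma,\sigma t\mathbf e_I+\sqrt G Z)$. With probability tending to one as $N\to\infty$, all coordinates of $\sqrt GZ$ are at most $\sqrt{2(J-1)\ln N}$ in absolute value. Coordinate $I$ of the limit vector is $\sigma t+O_P(1)$, and $t-\sqrt{2(J-1)\ln N}\to\infty$. So the first quantity in the lemma is at most $\delta$ for large $N$ and then large $n$.

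***Step 2: One more perturbation erases the sign.*** Let $S=r_1+\dots+r_J$. Given all $r_j'$ and all $\rho_j=\|r_j''\|$, we have $S''=\sum_j\rho_j\Theta_j$, where the $\Theta_j$ are independent uniform unit vectors in $\mathbb R^d$. Also $\rho_j=1-O_P(1/n)$.

We claim that if $\max_j|\rho_j-1|\le n^{-3/4}$, the law of this sum is uniformly within $o(1)$ in total variation of the law of $\sum_j\Theta_j$. For two summands, the law is rotation invariant. It is thus determined by the squared norm $\rho_1^2+\rho_2^2+2\rho_1\rho_2T$, where $T=\langle\Theta_1,\Theta_2\rangle$. Subtracting $2$ and multiplying by $\sqrt d/2$ turns this into $o(1)+(1+o(1))\sqrt d\,T$. The density of $T$ is proportional to $(1-x^2)^{(d-3)/2}$, so by Scheffé's lemma this variable tends to $\mathcal N(0,1)$ in total variation. This proves the claim for two summands. For more, change two radii at a time.

Hence the law of $(S',S'')$ is within $o(1)$ of the product of the laws of $S'$ and $\sum_j\Theta_j$. Let $Q_\pm$ be the law of $\sqrt JZ\pm t\mathbf e_I$, and $Q_0$ that of $\sqrt JZ$. Adding $r_0/n$ cannot increase a distance between laws, so
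$$\limsup_n\|\xi*\varphi^{*J}\|\le\tfrac12\|Q_+-Q_-\|\le\|Q_+-Q_0\|=\mathbb E\Big|\frac1N\sum_{l=1}^NF_l-1\Big|,$$
where $F_l=e^{\beta Z_l-\beta^2/2}$ and $\beta=t/\sqrt J$. Note that $\beta^2/2=(1-\frac1{2J})\ln N$.

Truncate $F_l$ at $K=N^{1-1/(4J)}$ and bound the truncated part by its variance. The last expectation is at most
$$2\,\mathbb E[F_1;F_1>K]+\sqrt{K/N}=2\,\mathbb P\Big[\beta Z_1>\frac{\ln N}{4J}\Big]+N^{-1/(8J)}.$$
This tends to $0$ as $N\to\infty$. We now fix $N$ large enough for Steps 1 and 2.

***Step 3: The sample covers the perturbed data.*** Choose $k'$ with $J<k'<\liminf m^{2/n}$, and let $B=\mathcal B(0,\sqrt{k'})$. Since $\|X+r\|^2=G+1+o_P(1)$, we have $g(B^c)\to0$. Also $\operatorname{Var}\hat\nu(z)\le g(z)/(mV)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\hat\nu-\nu*\varphi\|\le\sqrt{|B|/(mV)}+2g(B^c),\tag{3}$$
which tends to $0$.

***Step 4: Opposite labels are nearby.*** Call a point of layer $j$ *typical* if $\|x'\|\le\kappa$ and $\big|\|x''\|-\sqrt j\big|\le\kappa$, for a small fixed $\kappa>0$. A sample point is typical with probability $1-o(1)$. By symmetry, $Y$ is uniform given $G$. The direction of $X''$ is uniform and independent of $(G,X',\|X''\|,Y)$.

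Condition on $(x_1,y_1)$ and its layer $j$, with $x_1$ typical. Put $c_j=\sqrt{j/(j+1)}$. Consider the event that another given sample point $x_i$ is typical, lies in layer $j$, has the opposite label, and satisfies $\cos\angle(x_i'',x_1'')\ge c_j$. Integrating the density of $T$ over $[c_j,c_j+1/n]$ shows that its probability is at least
$$(1-c_j^2)^{n/2}e^{-o(n)}\ge J^{-n/2}e^{-o(n)}.$$
So such a point exists with probability $1-o(1)$. Its squared distance from $x_1$ is at most
$$2j(1-c_j)+O(\kappa)=\frac{2c_j^2}{1+c_j}+O(\kappa),$$
which is a constant below $1$ for small $\kappa$. Therefore $\mathbb E\chi=\mathbb E\min(1,d_1^n)\to0$. $\square$

### A.2 Full Proof of Theorem 4.8

***Lower bound.*** Assume $a>0$. Split $\varphi$ with $\zeta=\frac12$, and put $g_1=\mu*\varphi_1$ and
$$v(z)=\frac1m\,\mathbb E\Big(\sum_i\varphi(z-x_i)^2\Big)^{1/2}.$$
We first show that
$$\int v\le3D+\frac a{\sqrt m},\qquad g_1\le v+\frac{mv^2}{M}\quad\text{almost everywhere.}\tag{4}$$

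Let $Z_i=y_i\varphi(z-x_i)$, whose mean is $(\nu*\varphi)(z)$. Let $\tilde Z_i$ and $\tilde\nu$ be the analogues of $Z_i$ and $\hat\nu$ for an independent sample. The triangle and Jensen inequalities give
$$v(z)\le\frac1m\mathbb E\Big(\sum_i(Z_i-\tilde Z_i)^2\Big)^{1/2}+\frac{|(\nu*\varphi)(z)|}{\sqrt m}.$$
Khintchine's inequality (Szarek, 1976) states that $(\sum b_i^2)^{1/2}\le\sqrt2\,\mathbb E|\sum\sigma_ib_i|$ for independent uniform signs $\sigma_i$. The differences $Z_i-\tilde Z_i$ are independent and symmetric, so the first term is at most $\sqrt2\,\mathbb E|\hat\nu(z)-\tilde\nu(z)|$. Its integral is at most $2\sqrt2D$, which proves the first part of (4).

Next let $T=(\sum_iZ_i^2)^{1/2}$, and let $T_i$ be the same expression without the $i$th term. Reading $0/0$ as $0$,
$$T\ge\sum_i\frac{Z_i^2}{|Z_i|+T_i}\ge\sum_i\varphi_1(z-x_i)\frac{M}{M+T_i}.$$
By independence, Jensen's inequality, and $\mathbb ET_i\le mv$, we get $mv\ge mg_1M/(M+mv)$. This is the second part of (4).

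Now suppose $m\ge2^{10}$ and put $\rho=m^{-2/(n+4)}$. Then $m^{-1/2}\le\min(\rho/2,1/32)$. Assume for a contradiction that $D\le10^{-5}a\rho$. By (4), $\int v\le a\ell$, where $\ell=\min(\rho,1/16)$. For $A=\{v>M/(8\ell m)\}$, we obtain
$$M|A|\le8m\rho^2=8\rho^{-n/2},\qquad g_1(A^c)\le\Big(1+\frac1{8\ell}\Big)a\ell\le\frac{3a}{16}.$$
Apply Lemma 4.6 with $s=1$, $L=\lceil2^{12}e/\rho\rceil$, and $\omega=|\nu-\nu*\varphi|$. Jensen's inequality gives $\|\omega\|\le D$, so
$$a\le16a\Big(\frac e{L\rho}\Big)^{n/2}+\frac{3a}8+2LD\le\frac a4+\frac{3a}8+\frac a4<a.$$
Thus $D>10^{-5}a\rho$ whenever $m\ge2^{10}$.

For arbitrary $m$, the estimate from $2^{10}m$ points is an average of $2^{10}$ estimates from $m$ points, so its expected error is no larger. Since $2^{-20/(n+4)}\ge1/16$, we get $D\ge10^{-5}a\,m^{-2/(n+4)}/16$ for all $m$.

***Upper bound.*** Constants here may depend on the distribution and on $n$. Taylor's theorem and the symmetry of the ball give $\|\nu-\nu*\varphi\|=O(\varepsilon^2)$. Inequality (3), with a fixed ball containing the support of $g$, gives $\mathbb E\|\hat\nu-\nu*\varphi\|=O((m\varepsilon^n)^{-1/2})$.

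Let $\eta_0>0$ bound both conditional label probabilities from below. For $h\le1$, partition the support into $O(h^{-n})$ cells $Q$ of diameter at most $h$. Then
$$\mathbb P[d_1>h]\le\sum_Q\mu(Q)\big(1-\eta_0\mu(Q)\big)^{m-1}=O\big(1/(mh^n)\big).$$
So $\mathbb E\chi\le(h/\varepsilon)^n+O(1/(mh^n))$, which is $O((m\varepsilon^n)^{-1/2})$ when $h^n=(\varepsilon^n/m)^{1/2}$. Lemma 3.1 with $\varepsilon=m^{-1/(n+4)}$ completes the proof. $\square$

### A.3 The Lower Bound in Theorem 4.9

Consider any sequence of distributions and radii with $m\to\infty$ and $m\le k^{n/2}$, where $k<2$. Put $w=\inf_{\lambda\ge0}\|\nu-\lambda\hat\nu\|$. By Lemma 3.1, it suffices to prove
$$\mathbb Ew\ge(2\sqrt2-2)a-o(1).$$

Fix $s\in(0,1]$ with $ke^s<2$, so that $\beta_n=m(e^s/2)^{n/2}\to0$. For fixed $t>0$ and $\tau\in(0,1)$, define
$$\pi(z)=\mu(\mathcal B(z,\varepsilon))=Vg(z),\qquad A=\{m\pi\ge t\},\qquad C=\{x:\varphi(A-x)\ge\tau\}.$$
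Both sets are deterministic, and $|A|\le mV/t$.

We first show that $C$ is small. Put $v_0=\tau^{-1/s}(e^s/2)^{n/2}|A|$, which is less than $V$ for large $n$. Suppose $|C|>v_0$, and choose a subset of $C$ with volume $v\in(v_0,V]$. Its uniform density and $\varphi$ are both bounded by $1/v$. Their convolution gives $A$ mass at least $\tau$ by the definition of $C$, but less than $\tau$ by Lemma 4.1. Hence $|C|\le v_0$. As $|\hat\nu(z)|\le1/V$,
$$|\hat\nu|(C)\le\tau^{-1/s}\beta_n\frac{|A|}{mV}=o(1).\tag{5}$$

The event that exactly one training ball contains $z$ gives
$$\mathbb E|\hat\nu(z)|\ge g(z)(1-\pi(z))^{m-1}.\tag{6}$$
For a fixed set $B$ and a fixed function $|h|\le1$, replacing one example changes $|\hat\nu|(B)$ and $\int h\,d\hat\nu$ by at most $2/m$. By the Efron–Stein inequality, both have variance $O(1/m)$.

Passing to subsequences, we may assume that $\mathbb E\|\hat\nu\|\to b$.

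***Case 1: $b>0$.*** With probability $1-o(1)$, we have $\|\hat\nu\|\ge b/2$. Then $\|\nu-\lambda\hat\nu\|\ge1$ for all $\lambda\ge\Lambda=4/b$. It remains to treat $\lambda\le\Lambda$.

Take $t=\tau$ and put $\alpha=|\nu|(C)$. Let $U$ be the union of the training balls, and $H=U\setminus(A\cup C)$. Let $h=d\nu/d|\nu|$, with values in $\{-1,1\}$. We have
$$\mathbb E|\nu|(H)\le\tau,$$
$$\mathbb E|\hat\nu|(A^c)\ge(1-\tau)g(A^c)\ge(1-\tau)^2\mu(C^c)\ge a-\alpha-2\tau,$$
$$\mathbb E\int_{A\setminus C}h\,d\hat\nu\le(|\nu|*\varphi)(A)\le\alpha+\tau.$$
The first line uses $\mathbb P[z\in U]\le m\pi(z)$, and the second uses (6).

Partition space into $C$, $H$, and the remainder $R$. On $R$, the measure $\hat\nu$ is carried by $A\setminus C$. Therefore
$$\begin{aligned}|\nu-\lambda\hat\nu|(C)&\ge\alpha-\lambda|\hat\nu|(C),\\ |\nu-\lambda\hat\nu|(H)&\ge\lambda\big(|\hat\nu|(A^c)-|\hat\nu|(C)\big)-|\nu|(H),\\ |\nu-\lambda\hat\nu|(R)&\ge\Big(a-\alpha-|\nu|(H)-\lambda\int_{A\setminus C}h\,d\hat\nu\Big)_+.\end{aligned}$$
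Add these bounds, and use (5) and the variance estimate. Simultaneously for all $\lambda\le\Lambda$,
$$\|\nu-\lambda\hat\nu\|\ge F(\lambda)-\mathcal E,\qquad F(\lambda)=\alpha+\lambda(a-\alpha)+(a-\alpha-\lambda\alpha)_+,$$
where $\mathcal E\ge0$ does not depend on $\lambda$ and $\mathbb E\mathcal E\le(2+3\Lambda)\tau+o(1)$.

If $\alpha=0$, then $F\ge a$. Otherwise, the piecewise linear function $F$ is minimized at $\lambda=0$ or at $\lambda=(a-\alpha)/\alpha$. Its values there are $a$ and
$$\alpha+\frac{(a-\alpha)^2}{\alpha}=2\alpha+\frac{a^2}{\alpha}-2a\ge(2\sqrt2-2)a.$$
Since $\Lambda$ does not depend on $\tau$, letting $\tau\to0$ finishes this case.

***Case 2: $b=0$.*** Take $\tau=\frac12$ and a large fixed $t$. By (6), $g(A^c)\le(e^t+o(1))\,\mathbb E\|\hat\nu\|\to0$. Hence $\mu(C^c)\le2g(A^c)\to0$.

Let $N_z\sim\operatorname{Bin}(m,\pi(z))$ count the training balls that contain $z$. Given $N_z=l$, the integer $mV\hat\nu(z)$ is a sum of $l$ independent, identically distributed signs. It cannot vanish for odd $l$. For even $l$, it vanishes with probability at most $\binom l{l/2}2^{-l}\le(l+1)^{-1/2}$. So, for $z\in A$,
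$$\mathbb P[\hat\nu(z)=0]\le\Big(\mathbb E\frac1{N_z+1}\Big)^{1/2}\le(m\pi(z))^{-1/2}\le t^{-1/2}.$$
By Markov's inequality, with probability at least $1-2t^{-1/2}$, the function $\hat\nu$ is nonzero on at least half of $A$. On this event $\|\hat\nu\|\ge|A|/(2mV)$, and (5) gives $|\hat\nu|(C)\le\frac12\|\hat\nu\|$ for large $n$. Then, for every $\lambda\ge0$,
$$\|\nu-\lambda\hat\nu\|\ge|\nu|(C)-|\nu|(C^c)+\lambda\big(|\hat\nu|(C^c)-|\hat\nu|(C)\big)\ge a-2\mu(C^c).$$
Letting $n\to\infty$ and then $t\to\infty$ gives $\mathbb Ew\ge a-o(1)$. $\square$

### A.4 Attaining the Constant $2\sqrt2-2$

Let $\varepsilon=1$, $a=1-2\eta$, and $\alpha=a/\sqrt2$. Fix $\delta\in(0,\alpha/4)$. The distribution has two components.

- With probability $\alpha+2\eta$, the point is *inner*. It is uniform on $\mathcal B(0,n^{-2})$ and has label $-1$ with probability $\eta/(\alpha+2\eta)$. We then reverse the labels on a fixed subset of this ball that has $\mu$-measure $\delta$.
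- With probability $a-\alpha$, the point is *outer*. It is uniform on $\mathcal B(0,1)\setminus\mathcal B(0,n^{-2})$ and has label $1$.

The Bayes error is $\eta$, and the inner part of $\nu$ has norm $\alpha$.

With probability $1-o(1)$, three things hold. Both labels occur among the inner points, the inner labels sum to at least $(\alpha-3\delta)m$, and at most $(a-\alpha+\delta)m$ points are outer. On this event, every interpolating $f$ has $\gamma_i\le2n^{-2}$ at each inner point. By (2), at these points
$$p_i=\frac12-\frac{y_i}2\int f\,d\varphi+O(1/n),$$
uniformly in $f$.

Suppose $\bar p(f)\le\bar p(f')$, and put $T=\frac12\int(f'-f)\,d\varphi$. If $T\ge0$, using $p_i\in[0,1]$ at the outer points gives
$$0\ge\bar p(f)-\bar p(f')\ge(\alpha-3\delta)T-(a-\alpha+\delta)-O(1/n).$$
So, whatever the sign of $T$,
$$\operatorname{err}(f)-\operatorname{err}(f')\le\alpha+(a-\alpha)T+o(1)\le\alpha+\frac{(a-\alpha)(a-\alpha+\delta)}{\alpha-3\delta}+o(1).$$
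Since $W\le1$ always, letting $n\to\infty$ and then $\delta\to0$ gives
$$\limsup W^*(n,m,\eta)\le\alpha+\frac{(a-\alpha)^2}\alpha=(2\sqrt2-2)(1-2\eta).\qquad\square$$
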